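\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\calx}{\mathcal{X}}
\newcommand{\calz}{\mathcal{Z}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\Val}{\mathit{Val}}

\begin{document}

\title{Differential Privacy: a hybrid argument for the tight bound on Information Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Differential privacy limits the effect of one individual on the answer to a query.
Min-entropy leakage measures how much that answer helps an attacker to guess the
entire database. Alvim, Andr\'es, Chatzikokolakis, Degano and Palamidessi proved
that, with $u$ individuals and $v$ possible values for each, an
$\epsilon$-differentially private mechanism leaks at most
$u\log_2\frac{v\,e^\epsilon}{v-1+e^\epsilon}$ bits, and that this is tight.
In this paper we give a simpler proof. We overwrite the entries of the database
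with random values, one at a time. Each step preserves at least a fraction
$\frac1v+\frac{v-1}{v}e^{-\epsilon}$ of the attacker's probability of success, and
after $u$ steps the attacker is guessing blindly. The argument applies directly to
every prior distribution and needs no auxiliary result.
\end{abstract}

\section{Introduction}

A statistical database is meant to reveal facts about a population while
protecting the people in it. Two research communities have developed ways of
measuring this protection, starting from different questions.

\paragraph{Differential privacy.}
The first question is how much one person can influence what is published.
Differential privacy \cite{DMNS} requires that a change to one entry alter the
probability of any outcome by a factor of at most $e^\epsilon$.

\paragraph{Quantitative information flow.}
The second question is how much an observer gains from what is published.
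Min-entropy leakage \cite{Smith} compares the chance of guessing the secret in one
try before and after the observation.

\paragraph{Goal of the paper.}
The main theorem of Alvim et al.\ \cite[Theorem~1]{AACDP} gives the largest
min-entropy leakage compatible with $\epsilon$-differential privacy. Its original
proof brings the matrix of the mechanism into a symmetric form and then counts the
databases at each distance from a given one. Shorter derivations follow from later
work, either by summing privacy constraints along paths \cite{ECP} or by analyzing
the posterior distribution one entry at a time \cite{SNJ,Swanberg}. All three
routes reach the bound through the uniform prior. Our goal is a proof that goes
straight from the definition of privacy to the definition of leakage.

\paragraph{Contribution.}
The bounds in this paper are known, and what we contribute is the proof.
\begin{itemize}
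\item We derive the leakage bound, for all mechanisms and all priors, from a single
inequality applied $u$ times. The proof uses no matrix transformation, no distance
between databases, no counting, no analysis of posteriors and no reduction to the
uniform prior.
\item We obtain the constant from a distinction between two cases: a random value
either equals the entry that it replaces or produces an adjacent database.
\end{itemize}
For completeness we also verify tightness. The other results of \cite{AACDP}, on
utility and on mechanisms with a restricted range, are outside our scope.

\paragraph{Plan of the paper.}
Section~\ref{sec:background} gives the definitions, and Section~\ref{sec:model}
describes the experiments on which the argument rests. Section~\ref{sec:leakage}
presents the bound. Section~\ref{sec:related} compares our proof with the earlier
ones, and Section~\ref{sec:conclusion} closes the paper. Full proofs follow in the
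appendix.

\section{Background}
\label{sec:background}

\subsection{Differential privacy}

Let $\Val$ be a finite set of $v\ge2$ values. A \emph{database} on $u$ individuals
is an element of $\calx=\Val^u$. We write $x\sim x'$, and call the two databases
\emph{adjacent}, when they differ in exactly one entry. A \emph{randomized
function} (or mechanism) $\calk$ maps a database $x$ to an answer $z$ in a discrete
set $\calz$, with probability $p(z|x)$.

\begin{definition}[\cite{DMNS}]\label{def:dp}
Let $\epsilon\ge0$. We say that $\calk$ is \emph{$\epsilon$-differentially private}
if, whenever $x\sim x'$ and $S\subseteq\calz$,
\[
\Pr[\calk(x')\in S]\ \ge\ e^{-\epsilon}\,\Pr[\calk(x)\in S].
\]
\end{definition}

\subsection{Min-entropy and interpretation in terms of attacks}

Let $X=(X_1,\dots,X_u)$ be a random database with an arbitrary distribution $\pi$,
called the \emph{prior}. Its entries may be correlated. Let $Z=\calk(X)$.

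\paragraph{Min-entropy.}
The min-entropy and the conditional min-entropy \cite{DORS,Smith} are
\[
H_\infty(X)=-\log_2\max_x\pi(x),\qquad
H_\infty(X|Z)=-\log_2\sum_z\max_x\pi(x)\,p(z|x),
\]
and the \emph{min-entropy leakage} is $I_\infty(X;Z)=H_\infty(X)-H_\infty(X|Z)$.

\paragraph{Interpretation in terms of attacks.}
On seeing $z$, the best attacker guesses a database $g(z)$ that maximizes
$\pi(x)\,p(z|x)$ over $x$. The sum above is then $\Pr[g(Z)=X]$, so the definition
of leakage reads
\begin{equation}\label{eq:leakage}
I_\infty(X;Z)=\log_2\frac{\Pr[g(Z)=X]}{\max_x\pi(x)}.
\end{equation}

\section{A model of attacks on overwritten databases}
\label{sec:model}

Suppose that, without telling the attacker, we overwrite the first $i$ entries with
noise before running $\calk$. Formally, let $R_1,\dots,R_u$ be uniform on $\Val$,
independent of each other and of $X$. For $0\le i\le u$ define
\begin{equation}\label{eq:hybrid}
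X^{(i)}=(R_1,\dots,R_i,X_{i+1},\dots,X_u),\qquad
s_i=\Pr\bigl[g(\calk(X^{(i)}))=X\bigr],
\end{equation}
where $\calk$ uses its own independent randomness. In every experiment the attacker
keeps the same rule $g$ and has to guess the \emph{original} database. Thus $s_0$
is the probability of success of the real attack, while $s_u$ is that of a guess
independent of $X$.

\section{Leakage}
\label{sec:leakage}

We can now state the theorem of Alvim et al.

\begin{theorem}[\cite{AACDP}]\label{thm:main}
For every $\epsilon$-differentially private $\calk$ and every prior,
\[
I_\infty(X;Z)\ \le\ u\,\log_2\frac{v\,e^\epsilon}{v-1+e^\epsilon}.
\]
\end{theorem}

The reason is that overwriting one more entry changes nothing with probability
$1/v$, and otherwise retains at least a fraction $e^{-\epsilon}$ of the probability
of success. Hence $s_i\ge\lambda s_{i-1}$, where
\begin{equation}\label{eq:lambda}
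\lambda=\frac1v+\frac{v-1}{v}\,e^{-\epsilon}=\frac{v-1+e^\epsilon}{v\,e^\epsilon}.
\end{equation}
It follows that $\lambda^u s_0\le s_u\le\max_x\pi(x)$, which by \eqref{eq:leakage}
is the theorem.

The bound is attained by \emph{randomized response} \cite{Warner}, which is also
the extremal mechanism of \cite{AACDP}. It reports each entry independently, giving
the true value with probability $e^\epsilon/(v-1+e^\epsilon)$ and each other value
with probability $1/(v-1+e^\epsilon)$.

\begin{proposition}[\cite{AACDP}]\label{prop:tight}
For all $u$, $v$ and $\epsilon$, randomized response is $\epsilon$-differentially
private, and it attains the bound of Theorem~\ref{thm:main} under the uniform
prior.
\end{proposition}

\begin{example}
Let $u=2$, $v=3$ and $e^\epsilon=2$, so that $\lambda=2/3$. Take randomized
response and the uniform prior. The best attacker believes the report. An untouched
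entry is then guessed correctly with probability $1/2$, and an overwritten one with
probability $1/3$. So $s_0=1/4$, $s_1=1/6$ and $s_2=1/9$. Each step retains exactly
the fraction $\lambda$, and the leakage is $\log_2(9/4)$.
\end{example}

\subsection{The leakage about one individual}

If all entries but one are fixed and known, then $\calk$ is an
$\epsilon$-differentially private function of the remaining entry. By the case
$u=1$ of Theorem~\ref{thm:main}, the leakage about that entry is at most
\[
\log_2\frac{v\,e^\epsilon}{v-1+e^\epsilon}\ \le\ \log_2e^\epsilon .
\]
This recovers \cite[Theorem~2]{AACDP} and its sharpening in \cite{AACP}.

\section{Related work}
\label{sec:related}

Barthe and K\"opf \cite{BK} studied the leakage about the whole database for $v=2$.
They gave upper and lower bounds on its maximum and left the exact value open.

Alvim et al.\ \cite{AACDP} determined that value for every $v$, and their method is
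developed further in \cite{AACP}. They rely on the fact that leakage is largest
under the uniform prior \cite{BCP}. They merge columns of the matrix $p(z|x)$ until
the column maxima lie on the diagonal, and then average its entries over distance
classes, checking that both operations preserve privacy and leakage. The bound
follows from estimating one row by means of a count of Hamming spheres and the
binomial theorem. None of these steps occurs in our proof.

The shortest earlier route that we know comes from the work of ElSalamouny,
Chatzikokolakis and Palamidessi on regular priors \cite{ECP}, which avoids
symmetrization. In the present setting it amounts to four steps. One chains the
privacy constraints along paths to get $p(z|x')\ge e^{-\epsilon d(x,x')}p(z|x)$,
where $d$ is the Hamming distance. One evaluates
$\sum_{x'}e^{-\epsilon d(x,x')}$. One sums the matrix by rows and by columns to
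bound the total of the column maxima. Finally, one passes from the uniform prior to
an arbitrary one. The sum in the second step equals $(v\lambda)^u$, which is why
the constants agree. Our proof never forms this sum, and it compares only equal or
adjacent databases. On the other hand, their method also applies to adjacency
graphs without a product structure.

The closest argument that treats the individuals one at a time is Bayesian.
McGregor et al.\ \cite{MMPRTV} observed that a uniform binary database, conditioned
on a private answer, is a Santha--Vazirani source. Steinke, Nasr and Jagielski
\cite{SNJ} used the same property to bound the number of correctly guessed bits.
Swanberg et al.\ \cite[Theorem~3.2]{Swanberg} extended their bound to general
values and product priors. For the uniform prior, that result bounds the
probability of guessing all entries by $(e^\epsilon/(v-1+e^\epsilon))^u$, which
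together with \cite{BCP} implies Theorem~\ref{thm:main}. This route conditions on
the answer and on the earlier entries, transfers the privacy constraint to mixtures
over the later entries, inverts it by Bayes' rule, and combines the conditional
bounds. It gives more detailed information than ours, but it needs independent
entries, so general priors require a separate reduction. In our proof the
independence comes from the noise $R_i$. The prior can therefore be arbitrary from
the start, and there is nothing to invert.

The technique we use is classical. Interpolating between two experiments one
component at a time is the hybrid argument of cryptography \cite{GM}. Replacing a
record by an independent sample is a standard step in proofs that privacy implies
generalization; see for instance \cite{BNSSSU}. A plain hybrid argument would
retain a fraction $e^{-\epsilon}$ per step and give only $u\log_2e^\epsilon$. Our
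observation is that accounting for the chance $1/v$ of an idle step already makes
it tight. We are not aware of an earlier proof of Theorem~\ref{thm:main} along
these lines.

\section{Conclusion and future work}
\label{sec:conclusion}

We have derived the tight bound on the min-entropy leakage of a differentially
private mechanism by turning the real attack into a blind guess in $u$ steps. It
would be interesting to know whether other ways of overwriting the database give
equally direct proofs of tight bounds when the set of admissible databases is not a
product.

\section*{Appendix}

\subsection*{Notation}

As in \eqref{eq:leakage}--\eqref{eq:lambda}, $g$ is the best guessing rule,
$X^{(i)}$ is $X$ with its first $i$ entries replaced by independent uniform values
$R_1,\dots,R_i$, and
\[
s_i=\Pr\bigl[g(\calk(X^{(i)}))=X\bigr],\qquad
\lambda=\frac1v+\frac{v-1}{v}\,e^{-\epsilon}.
\]

\subsection*{Proofs}

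\noindent\textbf{Theorem~\ref{thm:main}.}
\emph{For every $\epsilon$-differentially private $\calk$ and every prior,}
\[
I_\infty(X;Z)\ \le\ u\,\log_2\frac{v\,e^\epsilon}{v-1+e^\epsilon}.
\]

\begin{proof}
Fix $1\le i\le u$ and condition on $X=x$ and $X^{(i-1)}=y$. The attacker succeeds
exactly when the answer lies in $S=g^{-1}(x)$, which in experiment $i-1$ has
probability $\Pr[\calk(y)\in S]$. Since $R_i$ is still uniform, $X^{(i)}=y$ with
probability $1/v$, and otherwise $X^{(i)}\sim y$. By Definition~\ref{def:dp}, the
conditional probability of success in experiment $i$ is therefore at least
\[
\frac1v\,\Pr[\calk(y)\in S]+\frac{v-1}{v}\,e^{-\epsilon}\,\Pr[\calk(y)\in S]
\ =\ \lambda\,\Pr[\calk(y)\in S].
\]
Averaging over $x$ and $y$ gives $s_i\ge\lambda s_{i-1}$.

In experiment $u$ the guess is independent of $X$, so it is right with probability
at most $\max_x\pi(x)$. Thus $\lambda^u s_0\le s_u\le\max_x\pi(x)$, and by
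\eqref{eq:leakage}
\[
I_\infty(X;Z)=\log_2\frac{s_0}{\max_x\pi(x)}\ \le\ u\log_2\frac1\lambda
\ =\ u\,\log_2\frac{v\,e^\epsilon}{v-1+e^\epsilon}.
\]
\qed
\end{proof}

\noindent\textbf{Proposition~\ref{prop:tight}.}
\emph{For all $u$, $v$ and $\epsilon$, randomized response is
$\epsilon$-differentially private, and it attains the bound of
Theorem~\ref{thm:main} under the uniform prior.}

\begin{proof}
The probability $p(z|x)$ is a product with one factor per entry. Passing to an
adjacent database changes at most one factor, by a ratio between $e^{-\epsilon}$
and $e^\epsilon$, so the mechanism is $\epsilon$-differentially private. Under the
uniform prior $g(z)=z$ is a best guess, and it is right with probability
$(e^\epsilon/(v-1+e^\epsilon))^u$. Dividing by $\max_x\pi(x)=v^{-u}$ in
\eqref{eq:leakage} gives equality in the bound.
\qed
\end{proof}

\end{document}
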